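# A Limit Formula for the Number of Terminal Points with Separated Centers in ℓ₁ Fuzzy c-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The ℓ₁ fuzzy c-means algorithm stops at one of $n^{pc}$ candidate configurations of centers. We determine how many candidates really are stopping places when $n$ data points are drawn independently from a density, the dimension $p$ and the number $c$ of clusters are fixed, and $n\to\infty$. The count is made in a bounded region where the centers stay apart and the density is positive and suitably continuous at the centers. If the population iteration has no fixed point on the boundary of the region, the mean count tends to $\sum 1/|\det(I-A)|$, summed over its fixed points in the region, where $A$ is its Jacobian matrix. The limit distribution near a nondegenerate fixed point is also obtained. Even an unstable one carries a strict local minimum of the sample objective with positive limiting probability. The formula for the mean is proved for crisp c-means as well, under boundedness, moment and differentiability assumptions. For uniform data on an interval, the mean number of terminal crisp partitions tends to $4^{c-1}/c$.

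## 1 Introduction

Fuzzy c-means (Bezdek, 1981) was carried over to the ℓ₁ norm by Jajuga (1991) and by Bobrowski and Bezdek (1991). Miyamoto and Agusta (1995) computed its centers as weighted medians, which belong to a finite grid, and deduced that the algorithm terminates. They stressed that termination does not make the result good. This raises the question of how many places there are at which the algorithm can stop. Their argument gives the bound $n^{pc}$.

For large samples it is natural to compare the algorithm with the same iteration applied to the underlying distribution. In the Euclidean case, fixed points for the sample approach fixed points for the population (Sabin and Gray, 1986; Sabin, 1987), and optimal crisp centers are asymptotically normal (Pollard, 1982). These results locate the stopping places but do not count them. For smooth losses with nondegenerate critical points, Mei, Bai and Montanari (2018) prove a one-to-one correspondence between sample and population critical points, in which saddles remain saddles. Nonsmooth losses can have additional local minima (Jin et al., 2018). For crisp c-means, many local minima are seen in experiments (Steinley, 2003), and in high dimension with strong noise almost every partition is a fixed point (Lederman et al., 2026). We know of no earlier determination of the large-sample count for either algorithm.

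This paper finds the law that replaces the one-to-one correspondence. Under the regularity conditions of Section 2, which include distinct centers, a population fixed point with Jacobian matrix $A$ produces in the limit

$$\frac1{|\det(I-A)|}$$

terminal points on average. The same value holds for strict local minima. It exceeds one at a stable fixed point and is positive at an unstable one. Additional data therefore do not remove the spurious minima. We obtain the limit distribution in the nondegenerate case, prove the formula for the mean for crisp c-means, and give examples in which the limit grows exponentially with $c$.

Several classical ideas are used. Counting roots by an integral is the Kac–Rice method (Azaïs and Wschebor, 2009), and the local limit argument follows Stone (1965) and Breiman (1968). Sums of $1/|\det(I-A)|$ occur in the trace formulas of Atiyah and Bott (1967) and of Cvitanović et al. (1998). A limit law for the number of roots of a different estimating equation was found by Reeds (1985).

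## 2 Terminal points in the ℓ₁ fuzzy c-means

Fix $p\ge1$, $c\ge2$ and $m>1$, and put $D=pc$ and $s=1/(m-1)$. The data $x_1,\dots,x_n$ are independent copies of a vector $X$ with density $f$ on $\mathbf R^p$.

A *configuration* is a vector $v=(v_1,\dots,v_c)\in\mathbf R^D$ of centers. Its components are written $v_\alpha=v_{ij}$; whenever the index $\alpha$ appears, $i$ and $j$ are its two entries. The maximum norm is denoted by $|\cdot|$. The positive constants $C$ and $\gamma$ do not depend on $n$ and may change from line to line.

The objective function is

$$J(U,v)=\sum_{i=1}^c\sum_{k=1}^n(u_{ik})^m\|x_k-v_i\|_1,\qquad u_{ik}\ge0,\quad \sum_iu_{ik}=1 .$$

With $d_i=\|x-v_i\|_1$, define

$$u_i(x,v)=\frac{d_i^{-s}}{\sum_l d_l^{-s}},\qquad w_i=u_i^m,\qquad \rho(x,v)=\Big(\sum_l d_l^{-s}\Big)^{-1/s}.$$

If the centers are distinct, these functions extend continuously to $x=v_l$, and $U(v)=(u_i(x_k,v))$ is the unique minimizer of $J(\cdot,v)$. The minimum value is $R_n(v)=\sum_k\rho(x_k,v)$.

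Let $Z=\prod_j\{x_{1j},\dots,x_{nj}\}$. A configuration $v\in Z^c$ with distinct centers is *terminal* if it minimizes $J(U(v),\cdot)$. Equivalently, one cycle of the algorithm of Miyamoto and Agusta leaves it unchanged. The number of terminal points in a set $B$ is denoted by $N_n(B)$.

Put $\sigma_\alpha=\operatorname{sgn}(v_\alpha-x_j)$, with $\operatorname{sgn}0=0$, and

$$\xi_\alpha(x,v)=w_i(x,v)\sigma_\alpha,\qquad S_n(v)=\sum_{k=1}^n\xi(x_k,v).$$

Almost surely no two data points share a coordinate. For $v\in Z^c$ there is then a unique index $\kappa(\alpha)$ with $v_\alpha=x_{\kappa(\alpha)j}$. The one-sided derivatives of the separable convex function $J(U(v),\cdot)$ at $v$ are $S_{n,\alpha}(v)\pm w_i(x_{\kappa(\alpha)},v)$. Hence $v$ is terminal if and only if

$$|S_{n,\alpha}(v)|\le w_i(x_{\kappa(\alpha)},v)\quad\text{for all }\alpha. \tag{1}$$

We call $v$ *strictly terminal* if all these inequalities are strict. Two properties connect these notions with local minima.

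**(A)** A strictly terminal point is a strict local minimizer of $R_n$.

Indeed, the strict inequalities persist when $U(v)$ is replaced by $U(v')$ with $v'$ near $v$. For $v'\ne v$ this gives $R_n(v')=J(U(v'),v')>J(U(v'),v)\ge R_n(v)$.

**(B)** If $n>c$, a local minimizer $v$ of $R_n$ with distinct centers is terminal.

For $v'$ near $v$ we have $J(U(v),v')\ge R_n(v')\ge J(U(v),v)$, so $v$ minimizes the convex function $J(U(v),\cdot)$. Suppose that $v_\alpha$ is not a data coordinate. A small change of $v_\alpha$ alone then leaves this function constant, which forces $U(v')=U(v)$. But this change alters $u_i$ at every data point that is not a center. Hence $v\in Z^c$.

We turn to the population. Let $f_{j,t}$ be the restriction of $f$ to the hyperplane $x_j=t$. A configuration is *regular* if

- its centers are distinct;
- $f$ is positive and continuous near each center;
- for each $\alpha$, the map $t\mapsto f_{j,t}\in L^1(\mathbf R^{p-1})$ is continuous near $v_\alpha$.

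For $p=1$, integration over a hyperplane means evaluation at a point. The regular configurations form an open set $\Omega$. For a finite mixture of nonsingular Gaussians, $\Omega$ contains all configurations with distinct centers. For the uniform density on a polygon, it contains those with distinct interior centers that avoid the lines through axis-parallel edges.

Put $G(v)=E\,\xi(X,v)$, and call $v$ *stationary* if $G(v)=0$. The regular stationary points are the regular fixed points of the population iteration, which replaces $v_\alpha$ by the median of $X_j$ under the weight $w_i(X,v)$. For $\beta=(l,j')$ define

$$\lambda_\alpha=2\int_{x_j=v_\alpha}w_i f,\qquad K_{\alpha\beta}(x,v)=(s+1)\frac{w_i(\delta_{il}-u_l)}{d_l}\,\sigma_\alpha\sigma_\beta,$$

$$\Lambda=\operatorname{diag}(\lambda_\alpha),\qquad H=E\,K(X,v),\qquad A(v)=\Lambda^{-1}H. \tag{2}$$

As a function of $(d_1,\dots,d_c)$, $\rho$ is concave, and

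$$\frac{\partial\rho}{\partial d_i}=w_i,\qquad \frac{\partial w_i}{\partial d_l}=-(s+1)\frac{w_i(\delta_{il}-u_l)}{d_l}. \tag{3}$$

Thus $H$ is symmetric and positive semidefinite with positive diagonal. Since $\lambda_\alpha>0$, the eigenvalues of $A$ are nonnegative and not all zero. A stationary point is *nondegenerate* if $\det(I-A)\neq0$.

## 3 Mean number of terminal points

**Theorem 1.** Let $B$ be a bounded open set whose closure lies in $\Omega$ and whose boundary contains no stationary point. Then, with $1/0=\infty$,

$$\lim_{n\to\infty}E\,N_n(B)=\sum_{v\in B,\ G(v)=0}\frac1{|\det(I-A(v))|}. \tag{4}$$

The mean numbers of local minimizers and of strict local minimizers of $R_n$ in $B$ have the same limit. In all cases $E\,N_n(B)=O(n^{pc/2})$.

Four lemmas precede the proof. For the first, write $\xi(x,v+h)-\xi(x,v)=a(x,v,h)+b(x,v,h)$, where

$$a_\alpha=w_i(x,v)\,[\operatorname{sgn}(v_\alpha+h_\alpha-x_j)-\operatorname{sgn}(v_\alpha-x_j)],$$

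$$b_\alpha=[w_i(x,v+h)-w_i(x,v)]\operatorname{sgn}(v_\alpha+h_\alpha-x_j),$$

and put $e_r(x,v)=\sup_{0<|h|\le r}|b(x,v,h)+K(x,v)h|/|h|$.

**Lemma 1.** Let $v^*\in\Omega$. The variables $K(X,v)$ and $e_r(X,v)$ are uniformly integrable for $v$ near $v^*$ and small $r$. As $v\to v^*$, $r\to0$ and $h\to0$,

$$H(v)\to H(v^*),\qquad E\,e_r(X,v)\to0,\qquad E\,a_\alpha(X,v,h)=(\lambda_\alpha(v^*)+o(1))h_\alpha .$$

In particular, $G$ is differentiable at $v^*$, and $G'=\Lambda-H=\Lambda(I-A)$.

For the proof, let $\delta=\min_l d_l(x,v)$. We claim that for $v$ near $v^*$ and small $h$,

$$|w_i(x,v+h)-w_i(x,v)|\le C|h|(1+\delta^{s-1}). \tag{5}$$

Away from the centers this follows from (3). Near $v_l$, the weight $w_i$ is a Lipschitz function of $d_l^s$ and the other distances. The claim is then clear for $s\ge1$. For $s<1$ it follows from $|d^s-\tilde d^s|\le d^{s-1}|d-\tilde d|$. The same description shows that $w_i$ is continuous in $v$, uniformly in $x$.

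By (5), $K$ and $e_r$ are bounded by $C(1+\delta^{s-1})$. Since $s-1>-1$ and $f$ is bounded near the centers, this variable has a uniformly bounded moment of some order greater than one. Uniform integrability follows.

If $x_j\ne v^*_\alpha$ for all $\alpha$, then near $v^*$ the signs are constant and $w_i$ is smooth in $v$. For such $x$ we have $K(x,v)\to K(x,v^*)$ and, by (3), $e_r(x,v)\to0$. This gives the first two limits. The third follows from

$$E\,a_\alpha=2\int_{v_\alpha}^{v_\alpha+h_\alpha}\Big(\int_{x_j=t}w_i(x,v)f(x)\Big)dt$$

and the continuity of $f_{j,t}$. The lemma is proved.

The same expansion applies to the equation $E[w_i(X,v)\operatorname{sgn}(t-X_j)]=0$, whose left side is monotone in $t$. It shows that at a regular stationary point, $A$ is the Jacobian matrix of the population iteration.

The next lemma is a local limit theorem with the uniformity that we need. A law is *nonlattice* if its characteristic function has modulus less than one except at the origin.

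**Lemma 2.** Let $\mathcal L$ be a nonlattice law on $[-1,1]^D$. Let $\varphi$ be the centered normal density with the same covariance matrix.

(a) Let $W$ be a sum of $k\ge1$ independent vectors with a common law on $[-1,1]^D$ lying in a suitable weak neighborhood of $\mathcal L$. Then $\sup_zP(|W-z|\le1)\le Ck^{-D/2}$.

(b) Let $W_n$ be such a sum, with $n+o(n)$ terms whose law tends to $\mathcal L$, and let $EW_n/\sqrt n\to y$. For uniformly bounded boxes $Q_n$, open or closed,

$$n^{D/2}P(W_n\in Q_n)-\varphi(y)\operatorname{vol}(Q_n)\to0 .$$

To prove this, note that a nonlattice law has nonsingular covariance. On any fixed ball, the characteristic functions of laws sufficiently near $\mathcal L$ satisfy $|\chi(\theta)|\le e^{-\gamma|\theta|^2}$. Near the origin this is Taylor's formula, and elsewhere it follows from uniform convergence.

If $\psi$ is continuous and integrable and its Fourier transform $\hat\psi$ has compact support, then

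$$E\,\psi(W-z)=(2\pi)^{-D}\int\hat\psi(\theta)\,e^{-\sqrt{-1}\langle\theta,z\rangle}\chi(\theta)^k\,d\theta .$$

The right side is $O(k^{-D/2})$. In the situation of (b), rescaling $\theta$ by $\sqrt n$ and using dominated convergence gives $n^{D/2}E\psi(W_n)\to\varphi(y)\int\psi$.

The indicator of a box lies between two such functions with arbitrarily close integrals. For intervals, take Selberg's functions $\psi^-\le\psi^+$ (Vaaler, 1985). For boxes, take

$$\prod_\alpha\psi^+_\alpha\qquad\text{and}\qquad\prod_\alpha\psi_\alpha^+-\sum_\alpha(\psi_\alpha^+-\psi_\alpha^-)\prod_{\beta\ne\alpha}\psi_\beta^+ .$$

This proves (a), and (b) for a fixed box. Passing to subsequences along which the corners of $Q_n$ converge gives (b) in general.

**Lemma 3.** For $v\in\Omega$, the law of $\xi(X,v)$ is nonlattice.

Suppose that the characteristic function has modulus one at $\theta=(\theta_1,\dots,\theta_c)$. Then $\langle\theta,\xi(X,v)\rangle$ lies almost surely in a translate of $2\pi\mathbf Z$. Fix $i$ and $\sigma\in\{-1,1\}^p$, and consider the points $x$ in a small ball about $v_i$ for which $v_i-x$ has signs $\sigma$. On this convex open set $f$ is positive and $\langle\theta,\xi\rangle$ is continuous. Hence $\langle\theta,\xi\rangle$ is constant there.

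As $x\to v_i$, the positive number $\tau=1-u_i$ tends to zero, and

$$\langle\theta,\xi\rangle=\langle\theta_i,\sigma\rangle(1-\tau)^m+O(\tau^m).$$

Since $m>1$, constancy forces $\langle\theta_i,\sigma\rangle=0$. This holds for all $i$ and $\sigma$, so $\theta=0$.

**Lemma 4.** Uniformly for $v$ in a compact subset of $\Omega$ and $n-D\le k\le n$,

$$P(|S_k(v)|\le D+1)\le Cn^{-D/2}e^{-\gamma n|G(v)|^2}.$$

Split the sum into two halves. On the event in question, one half differs from its mean by at least $(k|G(v)|-D-1)/2$. By Hoeffding's inequality this has probability at most $Ce^{-\gamma n|G(v)|^2}$. Given that half, the other must fall in a box of fixed size, which has probability at most $Cn^{-D/2}$ by Lemmas 2(a) and 3. The constant is uniform by compactness, because the law of $\xi(X,v)$ is weakly continuous in $v$.

**(Proof of Theorem 1)** There are $n^D$ maps $\kappa$. Conditioning on the data points named by $\kappa$ and applying (1) and Lemma 4 gives $EN_n(B)=O(n^{D/2})$.

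Call a terminal point *simple* if $\kappa$ is injective. For $y=(y_\alpha)\in(\mathbf R^{p-1})^D$, let $x^\alpha$ be the point with $j$-th coordinate $v_\alpha$ and remaining coordinates $y_\alpha$. Put

$$F(v,y)=\prod_\alpha f(x^\alpha),\qquad Q(v,y)=\prod_\alpha[-w_i(x^\alpha,v),\,w_i(x^\alpha,v)].$$

Form a sample from the $D$ prescribed points $x^\alpha$ and $n-D$ random points. Let $\mathcal E_n(v,y)$ be the event that $S_n(v)\in Q(v,y)$ for this sample. By (1) and exchangeability, the mean number of simple terminal points in a Borel set $B'\subset B$ is exactly

$$\frac{n!}{(n-D)!}\int_{B'}\int P(\mathcal E_n(v,y))\,F(v,y)\,dy\,dv. \tag{6}$$

Let $v^*\in B$ be stationary, and put $v_n=v^*+z/\sqrt n$. By Lemma 1, $\sqrt n\,G(v_n)\to G'z$, where $G'=G'(v^*)$. The prescribed points shift $S_n$ by a bounded amount. Let $\varphi$ belong to the law of $\xi(X,v^*)$. Lemmas 2 and 3 give, with a uniform bound,

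$$n^{D/2}P(\mathcal E_n(v_n,y))\to\varphi(G'z)\operatorname{vol}Q(v^*,y).$$

By regularity, $F(v_n,\cdot)\to F(v^*,\cdot)$ in $L^1$. Moreover,

$$\int\operatorname{vol}Q(v^*,y)\,F(v^*,y)\,dy=\det\Lambda .$$

Since $dv=n^{-D/2}dz$, the contribution of the region $|v-v^*|\le L/\sqrt n$ to (6) tends to

$$\det\Lambda\int_{|z|\le L}\varphi(G'z)\,dz. \tag{7}$$

Open boxes give the same limit for strictly terminal points. As $L\to\infty$, (7) tends to

$$\det\Lambda/|\det G'|=1/|\det(I-A)|,$$

and this includes the value $\infty$ when $G'$ is singular. The theorem follows if some stationary point in $B$ is degenerate.

Otherwise the stationary points in $\bar B$ are isolated, and so they form a finite set $V$. If $V$ is empty, Lemma 4 makes $EN_n(B)$ exponentially small. If not, compactness and Lemma 1 give $|G(v)|\ge\gamma\operatorname{dist}(v,V)$ on $\bar B$. The integral $\int F\,dy$ is bounded there. By Lemma 4, the region $\operatorname{dist}(v,V)>L/\sqrt n$ contributes at most $C\int_{|z|>L}e^{-\gamma|z|^2}dz$ to (6). Thus (4) holds for simple terminal points.

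It remains to treat maps $\kappa$ with only $q<D$ distinct values. There are $O(n^q)$ of them. Given the $q$ data points named by $\kappa$, the probability that the resulting $v\in B$ is terminal is at most

$$Cn^{-D/2}\sum_{v^*\in V}e^{-\gamma n|v-v^*|^2}.$$

Select one component of $v$ from each of the $q$ points. These components are independent, and their densities are bounded on the projections of $\bar B$. The mean of the last sum over the event $v\in B$ is therefore $O(n^{-q/2})$. The total contribution is $O(n^{(q-D)/2})$, which tends to zero.

Hence (4) holds for terminal points and for strictly terminal points. Properties (A) and (B) give the assertions about local minimizers, and the proof is complete.

The lower bound supplied by (7) needs no boundary condition. For every neighborhood $B$ of a regular stationary point $v^*$,

$$\liminf_{n\to\infty}EN_n(B)\ge1/|\det(I-A(v^*))|. \tag{8}$$

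## 4 Limit distribution of the number of terminal points

A mean could be produced by rare samples with many terminal points. We now show that this is not what happens.

Let $v^*$ be a regular, nondegenerate stationary point, and evaluate $\Lambda$, $H$, $A$ and $G'$ there. Let $\nu_\alpha$ be the image under $w_i(\cdot,v^*)$ of the measure with density $f$ on the hyperplane $x_j=v^*_\alpha$. Thus $\lambda_\alpha=2\int\omega\,\nu_\alpha(d\omega)$. For each $\alpha$ take the following objects, all independent:

- a pair $(\omega_\alpha,\zeta_\alpha)$ with law $\lambda_\alpha^{-1}\mathbf 1\{|\zeta|\le\omega\}\,\nu_\alpha(d\omega)\,d\zeta$;
- a Poisson process on $\mathbf R\times[0,1]$ with intensity $d\tau\,\nu_\alpha(d\omega)$.

Let $\Pi_\alpha$ be this process with the point $(0,\omega_\alpha)$ added. Let $N^\circ$ be the number of ways of choosing a point $(t_\alpha,\omega'_\alpha)$ from each $\Pi_\alpha$ so that

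$$\Big|\zeta_\alpha+\sum_{(\tau,\omega)\in\Pi_\alpha}\omega\,[\operatorname{sgn}(t_\alpha-\tau)+\operatorname{sgn}\tau]-(Ht)_\alpha\Big|\le\omega'_\alpha\quad\text{for all }\alpha. \tag{9}$$

The choice $t=0$ always qualifies. By the strong law of large numbers, the vector inside the absolute value is $(\Lambda-H)t+o(|t|)$ as $|t|\to\infty$. Hence $1\le N^\circ<\infty$ almost surely.

**Theorem 2.** Let $B$ be as in Theorem 1. Suppose that it contains exactly one stationary point $v^*$, which is nondegenerate, and put $\mu=1/|\det(I-A(v^*))|$. Then $N_n(B)$ converges in distribution to a variable $N$ with mean $\mu$ and

$$P(N=k)=\frac\mu k\,P(N^\circ=k),\qquad k\ge1. \tag{10}$$

The diameter of the set of terminal points in $B$ is $O_P(1/n)$.

In particular $P(N\ge1)>0$, whether or not $v^*$ is stable. By Theorem 1, with probability tending to one all these terminal points are strict local minimizers. If all eigenvalues of $A$ are less than one, then $\mu>1$, and so $P(N\ge2)>0$.

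**(Proof of Theorem 2)** By Theorem 1 we may replace $B$ by any smaller ball about $v^*$. Write $N_n=N_n(B)$, and let $g$ be a bounded function. Then $E[N_ng(N_n)]$ is the mean of the sum of $g(N_n)$ over the terminal points. Up to $o(1)$, it is given by (6) with $P(\mathcal E_n)$ replaced by $E[\mathbf 1_{\mathcal E_n}g(N_n)]$.

The bounds of the preceding proof still apply, so it suffices to find the limit of the integrand. Fix $z$ with distinct components. Fix $y$ with components distinct from each other and from those of $v^*$. This omits only a null set. Put $v_n=v^*+z/\sqrt n$ and define the finite measure

$$\mathbf P_n(\cdot)=n^{D/2}P(\,\cdot\cap\mathcal E_n(v_n,y)).$$

*Step 1: increments.* Let $a_k(t)$ and $b_k(t)$ be the sums of $a(x,v_n,t/n)$ and $b(x,v_n,t/n)$ over $k$ random points, where $n/3\le k\le n$. Given $\epsilon>0$, there is $r>0$, independent of $z$ and $y$, for which the following two statements hold under $P$.

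First, with probability tending to one,

$$|b_k(t)+(k/n)Ht|\le\epsilon|t|\quad\text{for all }|t|\le rn. \tag{11}$$

Indeed, the left side is at most $|t|\,n^{-1}(\sum e_r+\|\sum K-kH\|)$, with sums over the $k$ points. Lemma 1 and the weak law for uniformly integrable arrays apply.

Second, for large $n$ and with probability at least $1-C/L$,

$$|a_k(t)-(k/n)\Lambda t|\le\epsilon|t|+L\quad\text{for all }|t|\le rn. \tag{12}$$

Component $\alpha$ of $a_k$ is a monotone function of $t_\alpha$ alone. Its variance is at most $C|t_\alpha|$, and its mean is within $\epsilon|t_\alpha|/4$ of $(k/n)\lambda_\alpha t_\alpha$. Apply Chebyshev's inequality, with deviation $\epsilon|t_\alpha|/4$, at the points $t_\alpha=\pm\eta L(1+\eta)^l$, $l\ge0$, where $\eta$ is a small constant. The failure probabilities sum to $O(1/L)$. Monotonicity covers the intervals between these points.

*Step 2: confinement.* Divide the random points into two halves. By Lemma 2(a), an event $\mathcal F$ that depends on only one half satisfies

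$$\mathbf P_n(\mathcal F)\le CP(\mathcal F). \tag{13}$$

Choose $\epsilon$ with $|G't|\ge5\epsilon|t|$ for all $t$, and let $B$ have diameter less than $r$. Apply (11) and (12) to both halves. Outside an event of $\mathbf P_n$-measure at most $C/L+o(1)$,

$$|S_n(v_n+t/n)-S_n(v_n)|\ge\epsilon|t|-2L-C\quad\text{for all }|t|\le rn .$$

The constant accounts for the prescribed points. At a terminal point $|S_n|\le1$. Therefore the event that $B$ contains a terminal point with $|t|>L$ has $\mathbf P_n$-measure tending to zero when first $n\to\infty$ and then $L\to\infty$.

*Step 3: the local limit.* Fix $L$ and consider the slabs $|x_j-v_{n,\alpha}|\le L/n$. A random point lies in two of them with probability $o(1/n)$. Parallel slabs are eventually disjoint, by the choice of $z$. For other pairs, use the $L^1$ continuity of $f_{j,t}$.

Record each random point in slab $\alpha$ as the pair $(n(x_j-v_{n,\alpha}),\,w_i(x,v_n))$. Under $P$, these records converge to the independent Poisson processes above, restricted to $|\tau|\le L$.

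Now condition on the points in the slabs. The other random points are independent, with the law of $X$ conditioned to avoid the slabs. For them, $\xi$ has mean $G(v_n)+O(1/n)$ and the same limit law as before. Lemma 2(b) applies uniformly when the number of slab points is bounded. Lemma 2(a) supplies domination when this number is at most $n/2$, and the remaining event has exponentially small probability.

It follows that, under $\mathbf P_n$, the joint law of $S_n(v_n)$ and the records converges to

$$\varphi(G'z)\,\big(\text{Lebesgue measure on }Q(v^*,y)\big)\otimes\big(\text{law of the Poisson processes}\big).$$

By (11) with arbitrarily small $\epsilon$, together with (13), the sum of the $b$ terms tends to $-Ht$ in $\mathbf P_n$-measure, uniformly for $|t|\le L$. The prescribed points change this sum by $o(1)$. Thus condition (1) at $v_n+t/n$ becomes (9), with $\zeta$ the limit of $S_n(v_n)$.

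Equality in (9) has measure zero, since $\zeta$ has a density given the other variables. Almost surely no Poisson point lies at $\pm L$. Hence the number of terminal points with $|t|\le L$ converges in law to the number of solutions of (9) with $|t|\le L$.

*Step 4: integration.* Let $L\to\infty$, using Step 2, and integrate over $y$ and $z$. The integration over $y$ and $\zeta$ gives $\det\Lambda$ times the stated law of the pairs $(\omega_\alpha,\zeta_\alpha)$. The integration over $z$ gives $1/|\det G'|$. Therefore

$$E[N_ng(N_n)]\to\mu\,E\,g(N^\circ).$$

Indicators $g$ give (10). The bounded means give tightness, and $EN=\mu$ because $N^\circ$ is finite.

Finally, replace $g(N_n)$ by the indicator that another terminal point of $B$ lies farther than $L/n$ from the one being counted. Step 2 and domination give the assertion about the diameter. This completes the proof.

## 5 Terminal points in the crisp c-means

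The crisp Euclidean algorithm terminates because there are finitely many partitions. Although the reason is different, the same formula holds.

Let $V_i(v)$ be the Euclidean Voronoi cells of $v$, and put

$$\pi_i(v)=P(X\in V_i(v)),\qquad T_i(v)=E[X\mid X\in V_i(v)].$$

Let $M_n(B)$ be the number of $v\in B$ for which each cell contains data points and their mean is $v_i$.

**Theorem 3.** Let $f$ be bounded and have finite moments of all orders. Let $B$ be a bounded open set such that, on $\bar B$, the centers are distinct and all $\pi_i$ are positive. Suppose that $T$ has no fixed point on the boundary of $B$ and is differentiable at its fixed points in $B$. Then, with $1/0=\infty$,

$$\lim_{n\to\infty}E\,M_n(B)=\sum_{v\in B,\ T(v)=v}\frac1{|\det(I-T'(v))|}.$$

**(Proof of Theorem 3)** Let $g_i=f\mathbf 1_{V_i(v)}/\pi_i(v)$. Fix an allocation of the data to clusters of sizes $n_i\ge1$. In the integral for the probability that it is terminal, replace the last point of cluster $i$ by the cluster mean $v_i$. The Jacobian is $n_i^p$. Summing over allocations gives

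$$EM_n(B)=\int_B\Theta_n(v)\,dv,\qquad \Theta_n(v)=E\prod_in_i^p\,g_i^{*n_i}(n_iv_i). \tag{14}$$

Here $(n_i)$ is multinomial with probabilities $\pi_i(v)$, the star denotes a convolution power, and the product is zero if some $n_i=0$.

Open and closed cells give the same integral. So almost surely no data point lies on a cell boundary at a counted configuration. Each such configuration has a unique allocation and is a strict local minimizer of the crisp objective.

For $v\in\bar B$, the densities $g_i$ form a compact set in $L^1$. They are uniformly bounded, and so are their moments of each order. Their covariance matrices $\Gamma_i$ are uniformly nonsingular. Consequently

$$|\hat g_i(\theta)|\le e^{-\gamma\min(|\theta|^2,1)},\qquad\int|\hat g_i|^2\le C .$$

By Fourier inversion, $k^{p/2}g_i^{*k}(kT_i+\sqrt k\,y)$ is bounded and tends, uniformly in $y$ and $v$, to the centered normal density with covariance $\Gamma_i$.

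It is also at most $C(1+|y|)^{-D-1}$. To see this, split the sum as in Lemma 4 and replace Hoeffding's inequality by the Marcinkiewicz–Zygmund bound $E|W-EW|^{D+1}\le Ck^{(D+1)/2}$ for a sum $W$ of at most $k$ terms.

The ratios $n_i/n$ concentrate exponentially about $\pi_i$. Hence

$$\Theta_n(v)\le Cn^{D/2}\big(1+\sqrt n\,|v-T(v)|\big)^{-D-1}. \tag{15}$$

At a fixed point $v^*$ we also obtain

$$n^{-D/2}\,\Theta_n(v^*+z/\sqrt n)\to\varphi\big((I-T'(v^*))z\big), \tag{16}$$

where $\varphi$ now has block diagonal covariance with blocks $\Gamma_i/\pi_i$.

By (16) and Fatou's lemma, each neighborhood of $v^*$ contributes at least $1/|\det(I-T'(v^*))|$ in the limit. If no determinant vanishes, the fixed points are finite in number, and $|v-T(v)|\ge\gamma|v-v^*|$ near each of them. Then (15) gives dominated convergence near the fixed points and a contribution $O(n^{-1/2})$ elsewhere. The theorem follows.

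## 6 Examples

**Example 1 (two fuzzy clusters on an interval).** Let $X$ be uniform on $[-1,1]$, and let $m=c=2$. At $v=(-a,a)$ with $0<a<1$, the grade $u_2$ is $(1+x/a)/2$ for $|x|\le a$ and $(1+a/x)/2$ otherwise. Integration gives

$$G_2=-G_1=\frac a3+\frac a2\log a .$$

Thus $a=e^{-2/3}$ is stationary, and $\Lambda=I$. Differentiating in $a$ shows that $G'$ has the eigenvalue $1/2$ in the direction $(-1,1)$.

Moving both centers together is equivalent to moving the interval. The eigenvalue in the direction $(1,1)$ is therefore $[w_2(-1,v)+w_2(1,v)]/2=(1+a^2)/4$. The mean number of terminal points near this single stationary point tends to

$$\frac8{1+e^{-4/3}}\approx6.33 .$$

**Example 2 (many fuzzy clusters on an interval).** Let $p=1$, and let $f$ be positive and continuous on a compact interval and zero elsewhere. Let $v^*$ minimize $R(v)=E\rho(X,v)$. We show that every neighborhood $B$ of $v^*$ satisfies

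$$\liminf_{n\to\infty}EN_n(B)\ge e^{\gamma c},$$

where $\gamma>0$ depends only on $m$ and on the ratio $\min f/\max f$ over the interval.

Each center is a weighted median and hence an interior point. Suppose that $v_1^*=v_2^*=a$, and move these two centers to $a\pm h$. Points with $|x-a|\le h$ change $R$ by $O(h^2)$. At the other points $\rho$ does not increase, by concavity and symmetry. By (3), its decrease divided by $h^2$ tends to $(s+1)w_1/|x-a|$, which is not integrable near $a$. Fatou's lemma contradicts optimality. Hence $v^*$ is regular.

Since $G=\nabla R$, the point $v^*$ is stationary and $\Lambda-H$ is positive semidefinite. The eigenvalues of $A$ lie in $[0,1]$, so $1/\det(I-A)\ge e^{\operatorname{tr}A}$.

Put $\eta=(\sum_{l\ne i}|v_i^*-v_l^*|^{-s})^{-1/s}$, which is at most the distance from $v_i^*$ to any other center. Let $x$ lie at a distance between $\eta/4$ and $\eta/2$ from $v_i^*$, on the side of another center. Then $6^{-s}\le(1-u_i)/u_i\le1$. Integrating $K_{ii}$ over these points gives

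$$A_{ii}\ge(s+1)\,2^{-m-2}\,6^{-s}(\log2)\,\frac{\min f}{\max f}.$$

The assertion follows from (8).

**Example 3 (crisp clusters on an interval).** Let $X$ be uniform on $[0,1]$, and order the centers. The map $T$ is affine. It passes from centers to their midpoints, and from these boundaries to the midpoints of the cells.

Reversing the order of the two steps does not change $\det(I-T')$. On the $c-1$ boundaries the map is $b_i\mapsto(b_{i-1}+2b_i+b_{i+1})/4$, with $b_0=0$ and $b_c=1$. The tridiagonal matrix of order $c-1$ with entries $-1,2,-1$ has determinant $c$. Hence $\det(I-T')=c/4^{c-1}$, and the fixed point is unique.

Here the restriction to a region can be removed. If the empirical distribution function is uniformly within $\eta$ of the true one, the mean of the data in any interval is within $4\eta$ of its midpoint. Every terminal point then satisfies $|v-T(v)|\le4\eta$ and lies near the fixed point. The exceptional event has exponentially small probability, and there are at most $n^c$ terminal partitions.

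Thus the mean of the **total** number of terminal partitions into $c$ nonempty clusters tends to

$$\frac{4^{c-1}}c .$$

For $c=10$ this is $26{,}214.4$, although the population has only one such partition.

**Example 4 (a degenerate crisp case).** Let $X$ be standard normal in $\mathbf R^p$, with $p\ge2$ and $c=2$. Put $a=\sqrt{2/\pi}$, and write $v=(z+re,\,z-re)$ with $e$ a Euclidean unit vector. Then $dv=2^pr^{p-1}\,dz\,dr\,de$. The configurations with $z=0$ and $r=a$ form a sphere of fixed points. Let $B$ be given by $\|z\|_2<\epsilon$ and $|r-a|<\epsilon$, with $\epsilon$ small.

To first order, the two components of $v-T(v)$ along $e$ are $(1-a^2)\langle z,e\rangle\pm(r-a)$. Both transverse components equal the transverse part of $z$, and the transverse variances in (16) equal 2.

By rotational symmetry we may fix $e$ in (14), and (15) supplies domination. The two longitudinal variables contribute the factor $1/(2(1-a^2))$. Each transverse coordinate of $z$ contributes $\sqrt{2\pi n}/(4\pi)$. Therefore

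$$EM_n(B)\sim\frac{\operatorname{area}(S^{p-1})}{1-2/\pi}\Big(\frac{\sqrt n}\pi\Big)^{p-1}.$$

In the plane this corresponds to about $2.75\sqrt n$ unordered partitions.

## 7 Conclusions

For fixed $p$, $c$ and $m$, and in bounded regions of regular configurations, the count $n^{pc}$ behind the termination theorem for ℓ₁ fuzzy c-means has been replaced by an exact limit. Three conclusions can be drawn.

(i) If the stationary points are nondegenerate and none lies on the boundary, the mean number of terminal points stays bounded. Its limit depends only on the linearized population iteration.

(ii) A larger sample does not remove spurious local minima. With positive limiting probability, a stable nondegenerate stationary point carries several local minima, and an unstable one carries at least one.

(iii) The terminal points belonging to one nondegenerate stationary point differ by only $O_P(1/n)$.

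The formula for the mean also holds for crisp c-means under the assumptions of Theorem 3.

Some questions remain open. Configurations in which centers merge are not covered, since Lemma 3 fails there. In particular, the present theorems do not explain the early stops that Miyamoto and Agusta observed after random initial grades, which start the centers close together. We have counted terminal points without finding the probability that a run reaches a given one. The case in which $p$ or $c$ grows with $n$ also needs study, and the exact identities (6) and (14) offer a starting point for it.
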